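# On the power family of search directions for semidefinite programming: a sharp threshold and convergence of order two under strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class of search directions analyzed by Ji, Potra and Sheng contains a family indexed by a real exponent $\sigma$. The values $0,\frac12,1$ give the dual HKM, Nesterov-Todd and HKM directions. Their superlinear convergence theorem assumes that $XS/\sqrt{X\bullet S}\to0$. We ask for which $\sigma$ the direction itself produces this property, and answer the question for the continuous trajectories of the predictor direction. If $\sigma\notin[0,1]$ and the problem has a strictly complementary solution, then every trajectory converges and has the property. For each $\sigma\in[0,1]$ the property fails on a nondegenerate, strictly complementary problem.

The limit $\sigma\to\infty$ is a scale-invariant direction with a symmetric positive definite Schur complement. We use it in a predictor-corrector algorithm with a slightly weighted target. From a well-centered feasible start, the algorithm reduces the duality gap by a factor $\epsilon$ in $O(\sqrt n\ln(1/\epsilon))$ iterations. From any well-centered start, the gap converges with Q-order two under strict complementarity alone.

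## 1. Introduction

We study the semidefinite program (SDP)

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

The matrices are symmetric of order $n\ge2$. The $A_i$ are linearly independent, so $y$ can be suppressed. We assume that there is a solution, that is, a feasible pair $(X^*,S^*)$ with $X^*\bullet S^*=0$.

Local analyses of the Mizuno-Todd-Ye method [13] for SDP have relied on the following conditions, which we label as in [5].

- **A1.** Some solution satisfies $X^*+S^*\succ0$.
- **A2.** The optimality system has a nonsingular Jacobian at the solution.
- **A3.** The eigenvalues of $nXS/(X\bullet S)$ tend to $1$.
- **A4.** $XS/\sqrt{X\bullet S}\to0$.

Kojima, Shida and Shindoh [7] obtained superlinear convergence for the Helmberg-Kojima-Monteiro (HKM) direction from A1–A3. Potra and Sheng [20] needed only A1 and A4. Luo, Sturm and Zhang [11] enforced A3 for the Nesterov-Todd (NT) direction and, under A1, reached the order $2/(1+2^{-r})$ with $r$ correctors per iteration. Sim [23] treats feasibility problems and reviews later work.

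Quadratic convergence is known under A1 for the Alizadeh-Haeberly-Overton (AHO) direction [8, 10], and under A1 and A2 for scaling matrices of bounded condition number [6]. A recent higher-order AHO method replaces A1 by a regularity condition [14]. The AHO direction is not scale invariant, and its Schur complement is in general nonsymmetric.

Ji, Potra and Sheng [5] extended the result of [20] to a class of commutative Monteiro-Zhang directions [16]. Their examples include the scaling matrices $P$ with

$$X^{\frac12}P^TPX^{\frac12}=(X^{\frac12}SX^{\frac12})^\sigma,\qquad \sigma\in\mathbb R.\tag{1.3}$$

The complexity of such directions was also studied by Monteiro [15] and Muramatsu [17]. In [5], a large exponent only worsens the bounds, and A4 remains a hypothesis for every $\sigma$. We ask whether exponents beyond the classical range $[0,1]$ can supply A4 by themselves.

Our first answer concerns the trajectories of the predictor direction. These were studied by Sim and Zhao [24], who found HKM trajectories with unbounded derivatives at the solution, and by Sim [22] for NT. We prove that, for real $\sigma$, *A4 holds along every trajectory of every problem satisfying A1 if and only if $\sigma\notin[0,1]$* (Theorems 4.1 and 4.2). For these exponents the trajectories also converge, even when the solution is not unique. The proof rests on a monotone quantity resembling the one in Brockett's sorting flow [1].

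Our second answer is algorithmic and uses the limiting direction $\sigma=\infty$. Algorithm 5.1 solves two Newton systems per iteration and has the iteration bounds that [5] gives for HKM and NT (Theorem 5.4). Under A1 its iterates satisfy

$$X^kS^k=O(\tau_k),\qquad \tau_{k+1}=O(k^3\tau_k^2),$$

where $\tau_k$ is of the order of the duality gap (Theorem 6.3). None of the results above gives order two for a scale-invariant direction. The algorithm differs from that of [5] in its step rule and in aiming at a fixed spectrum with distinct entries.

Spectral targets go back to Sturm and Zhang [25]. The limiting direction is a Cholesky direction, of the kind used by Chua [2, 3], computed in the sorted eigenbasis of $XS$. Chua [4] proved that Cholesky weighted paths are analytic under A1. We do not use that result.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product, and $[Y,Z]=YZ-ZY$. The upper triangular part of $Y$, including the diagonal, is $\operatorname{up}(Y)$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$, and $c_1,c_2,\dots$ are positive constants. Let $\mathcal L$ be the space of symmetric matrices orthogonal to all $A_i$. Given a starting pair $X^0,S^0\succ0$, put

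$$\mathcal A_\tau=\tau(X^0,S^0)+(1-\tau)(X^*,S^*)+\mathcal L\times\mathcal L^\perp,\qquad 0\le\tau\le1 .$$

This is the set of pairs whose residuals are $\tau$ times the initial residuals.

## 2. The power family

Let $X,S\succ0$. A *frame* of $(X,S)$ is a matrix $G$ with

$$GXG^T=I,\qquad G^{-T}SG^{-1}=\Lambda=\operatorname{diag}(\lambda_i),\qquad \lambda_1\ge\dots\ge\lambda_n .$$

In the frame, a primal matrix $U$, a dual matrix $V$ and a primal-dual product $N$ are represented by $GUG^T$, $G^{-T}VG^{-1}$ and $GNG^{-1}$. Subscripts $ij$ refer to entries in a frame. Define

$$a_{ij}=\frac{\lambda_i^\sigma}{\lambda_i^\sigma+\lambda_j^\sigma},\qquad m_{ij}=a_{ij}\lambda_j+a_{ji}\lambda_i,\qquad \mathcal H(N)_{ij}=a_{ij}N_{ij}+a_{ji}N_{ji}.$$

With $Q=P^TP$ from (1.3), the dual matrix $Y=\mathcal H(N)$ is the unique solution of $QXY+YXQ=QN+N^TQ$. Thus $\mathcal H$ does not depend on the frame and is analytic in $(X,S)$. Also, $\mathcal H(N)=0$ exactly when $PNP^{-1}$ is skew-symmetric.

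Put $\mathcal MU=\mathcal H(US)$. In a frame, $\mathcal MU=M\circ U$ with $M=(m_{ij})$. The predictor direction $(U,V)$ of [5] is defined by $\mathcal H(XS+US+XV)=0$ and the linear constraints, that is,

$$\mathcal MU+V=-S,\qquad (\hat X,\hat S):=(X+U,S+V)\in\mathcal A_0 .\tag{2.1}$$

We set

$$K=XS+US+XV,\qquad\text{so that}\qquad K_{ij}=(\lambda_j-m_{ij})U_{ij}.\tag{2.2}$$

For $\sigma=0,\frac12,1$, the number $m_{ij}$ is the arithmetic, geometric and harmonic mean of $\lambda_i$ and $\lambda_j$. It is strictly decreasing in $\sigma$ when $\lambda_i\ne\lambda_j$. Since $m_{ij}(\sigma)m_{ij}(1-\sigma)=\lambda_i\lambda_j$, exchanging the primal and dual problems replaces $\sigma$ by $1-\sigma$.

We define the case $\sigma=\infty$ by passing to the limit, which gives

$$m_{ij}=\min\{\lambda_i,\lambda_j\}.$$

In this case $\mathcal H$ is analytic wherever $XS$ has simple eigenvalues.

All these directions are *scale invariant*: they commute with the maps $(X,S)\mapsto(DXD^T,cD^{-T}SD^{-1})$, for $D$ invertible and $c>0$, when the data are transformed accordingly. The operator $\mathcal M$ is self-adjoint and positive definite. Hence so is the Schur complement $(A_i\bullet\mathcal M^{-1}A_j)$, and (2.1) has a unique solution.

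If $p\bullet q=0$, then $\lambda_{\min}(\mathcal M)\|p\|\le\|\mathcal Mp+q\|$. By projection, for every subspace $\mathcal K$ and all symmetric $p,q$,

$$\|p\|+\|q\|=O\big(\|\mathcal Mp+q\|+\operatorname{dist}((p,q),\mathcal K\times\mathcal K^\perp)\big).\tag{2.3}$$

The constant depends only on the extreme eigenvalues of $\mathcal M$. Orthogonality also gives the standard identity (cf. [19]) for $(X,S)\in\mathcal A_\tau$:

$$\begin{aligned}&\tau(X\bullet S^0+X^0\bullet S)+(1-\tau)(X\bullet S^*+X^*\bullet S)\\&\qquad=X\bullet S+\tau^2X^0\bullet S^0+\tau(1-\tau)(X^0\bullet S^*+X^*\bullet S^0).\end{aligned}\tag{2.4}$$

For real $\sigma$, the *trajectory* from $(X^0,S^0)$ is the solution of $\frac d{dt}(X,S)=(U,V)$. Along it we put $\tau=\exp(-t)$.

**LEMMA 2.1** (cf. [24]). *The trajectory exists for all $t\ge0$ and lies in $\mathcal A_\tau$. The eigenvalues of $XS/\tau$ are constant along it.*

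*Proof.* The residuals satisfy $\dot r=-r$. We have $\frac d{dt}(XS)=K-XS$, and $K$ has zero diagonal in a frame. Hence $\frac d{dt}\operatorname{Tr}(XS)^p=-p\operatorname{Tr}(XS)^p$ for every integer $p\ge1$, which proves the claim on eigenvalues. By (2.4), $X$ and $S$ are bounded. Their inverses are therefore bounded on finite time intervals, so the solution extends to all $t\geq0$. □

## 3. A monotonicity identity

In this section we assume A1. Choose an orthonormal basis in which

$$X^*=\operatorname{diag}(X^*_{11},0),\qquad S^*=\operatorname{diag}(0,S^*_{22}),\qquad X^*_{11},S^*_{22}\succ0,$$

and let $\Pi=\operatorname{diag}(I,0)$. The subscripts $11,12,22$ denote blocks. The block-diagonal and off-diagonal parts of $Y$ are $Y^{\rm d}$ and $Y^{\rm o}$.

We consider positive definite pairs in $\mathcal A_\tau$, $0<\tau\le1$, for which the spectrum of $XS/\tau$ lies in a fixed compact subset of $(0,\infty)$. Implied constants may depend on this set, the problem, the starting pair and $\sigma$.

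With $h=\sqrt\tau$ and $D=\operatorname{diag}(I,h^{-1}I)$, the *rescaled pair* is

$$DXD=\begin{pmatrix}X_{11}&X_{12}/h\\X_{12}^T/h&X_{22}/h^2\end{pmatrix},\qquad \frac{D^{-1}SD^{-1}}{h^2}=\begin{pmatrix}S_{11}/h^2&S_{12}/h\\S_{12}^T/h&S_{22}\end{pmatrix}.\tag{3.1}$$

This map fixes $(X^*,S^*)$. *In the rest of this section, $X,S,U,V,K$ refer to the rescaled problem.* Define

$$\zeta=(X_{12},S_{12}),\qquad \hat\zeta=(\hat X_{12},\hat S_{12}),\qquad e=\|\zeta\|+h,\qquad \Psi=\operatorname{Tr}(\Pi XS),$$

$$X^\Pi=\tfrac12(\Pi X+X\Pi),\qquad S^\Pi=\tfrac12(\Pi S+S\Pi),\qquad u=\hat X-X^\Pi,\qquad v=V+S^\Pi .$$

Substitution in (2.1) and (2.2) gives

$$K=uS+Xv-\tfrac12[XS,\Pi],\qquad \mathcal Mu+v=S^\Pi-\mathcal MX^\Pi=\tfrac12\mathcal H([XS,\Pi]).\tag{3.2}$$

Differentiating (3.1) shows that a rescaled trajectory satisfies $(\dot X,\dot S)=(u,v)$.

As is usual in the study of limits of central paths (cf. [21]), we split the constraints by blocks:

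$$\begin{gathered}\mathcal L_{11}=\{Y_{11}:Y\in\mathcal L,\ Y_{12}=0,\ Y_{22}=0\},\\ \mathcal L_{12}=\{Y_{12}:Y\in\mathcal L,\ Y_{22}=0\},\qquad \mathcal L_{22}=\{Y_{22}:Y\in\mathcal L\}.\end{gathered}$$

Let $\mathcal L_0$ consist of the symmetric matrices whose blocks lie in these three spaces. Put $\mathcal E=\mathcal L_0\times\mathcal L_0^\perp$ and $\mathcal E_{12}=\mathcal L_{12}\times\mathcal L_{12}^\perp$.

**LEMMA 3.1.**

*(a) The rescaled matrices $X,S$, their frames, and the inverses of all these are bounded.*

*(b) We have $u,v,K=O(e)$, and*

$$\begin{aligned}\operatorname{dist}(\zeta,\mathcal E_{12})&=O(h),&\operatorname{dist}((u,v),\mathcal E)&=O(h),\\ \operatorname{dist}(\hat\zeta,\mathcal E_{12})&=O(h\|(u^{\rm d},v^{\rm d})\|),\quad&\operatorname{dist}((u^{\rm d},v^{\rm d}),\mathcal E)&=O(he).\end{aligned}$$

*(c) We have $e\asymp\|[XS,\Pi]\|+h$, and the product of the original matrices has norm $\asymp he$. In particular, as $\tau\to0$, A4 is equivalent to $e\to0$.*

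*Proof.* (a) By (2.4), the original matrices are bounded and their blocks $X_{22}$ and $S_{11}$ are $O(\tau)$. Positive definiteness then bounds the rescaled pair. The lower bound on the spectrum of $XS$ bounds the inverses. Finally, $G^TG=X^{-1}$.

(b) A linear map that vanishes on the kernel of another is bounded by a multiple of it. Hence every $Y\in D\mathcal LD$ satisfies

$$\begin{gathered}Y_{22}\in\mathcal L_{22},\qquad \operatorname{dist}(Y_{12},\mathcal L_{12})=O(h\|Y_{22}\|),\\ \operatorname{dist}(Y_{11},\mathcal L_{11})=O(h\|Y_{12}\|+h^2\|Y_{22}\|).\end{gathered}\tag{3.3}$$

For $Y\in\mathcal L^\perp$ we have $Y_{11}\perp\mathcal L_{11}$. If $Y_{11}=0$, then $Y_{12}\perp\mathcal L_{12}$, and if also $Y_{12}=0$, then $Y_{22}\perp\mathcal L_{22}$. So (3.3) has a dual version, with orthogonal complements and with the indices $1,2$ exchanged.

By (2.1), $\mathcal M(\hat X-X^*)+(\hat S-S^*)=O(1)$. Thus $\hat X$ and $\hat S$ are bounded, by (2.3). Apply (3.3) to $\hat X-X^*$ and to $X-X^*-\tau D(X^0-X^*)D$, where $X^0$ is the original starting matrix. The last term has blocks $O(h^2),O(h),O(1)$. Since

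$$u_{11}=\hat X_{11}-X_{11},\qquad u_{12}=\hat X_{12}-\tfrac12X_{12},\qquad u_{22}=\hat X_{22},$$

this and the dual argument give the first three distance bounds. They also bound the fourth distance by $O(he+h\|\hat\zeta\|)$. Now $[XS,\Pi]=O(\|\zeta\|)$, so (3.2) and (2.3) give $u,v,K=O(e)$. Therefore $\hat\zeta=O(e)$, and the fourth bound follows.

(c) By (b), $X_{12}\bullet S_{12}=O(he)$. Take the inner product of

$$X_{11}^{-1}(XS)_{12}=S_{12}+X_{11}^{-1}X_{12}S_{22}$$

with $X_{12}$. This gives $\|X_{12}\|^2=O(e\|(XS)_{12}\|+he)$, and the displayed equation gives the same bound for $\|S_{12}\|^2$. Hence $e\asymp\|(XS)_{12}\|+h\asymp\|[XS,\Pi]\|+h$.

The original product has $(1,2)$ block $h(XS)_{12}$. Its other blocks are $O(h^2)$ and its trace is $\asymp h^2$. Its norm is therefore $\asymp he$. □

Let $R=G\Pi G^{-1}$ represent $\Pi$ in a frame. It is idempotent, but need not be symmetric.

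**LEMMA 3.2.** *We have $\operatorname{Tr}(\Pi K)=\Delta+O(he)$, where*

$$\Delta=u\bullet\mathcal Mu+\sum_{i<j}\Big(\lambda_iR_{ij}^2+\lambda_jR_{ji}^2-\frac{m_{ij}}2(R_{ij}+R_{ji})^2\Big).\tag{3.4}$$

*Proof.* By (3.2),

$$\begin{aligned}\operatorname{Tr}(\Pi K)&=u\bullet S^\Pi+v\bullet X^\Pi=u\bullet(\mathcal Mu+v)+X^\Pi\bullet(\mathcal Mu+v)\\&=u\bullet\mathcal Mu+u\bullet v+X^\Pi\bullet S^\Pi-X^\Pi\bullet\mathcal MX^\Pi .\end{aligned}$$

Here $X^\Pi\bullet S^\Pi=X_{11}\bullet S_{11}+\frac12X_{12}\bullet S_{12}$. Both $u\bullet v$ and $X_{12}\bullet S_{12}$ are $O(he)$, by Lemma 3.1(b). In the frame, $X^\Pi$ is $\frac12(R+R^T)$ and $\Pi X\Pi$ is $RR^T$. In particular,

$$X_{11}\bullet S_{11}=\sum_{i,j}\lambda_iR_{ij}^2 .\tag{3.5}$$

The terms with $i=j$ cancel against those of $X^\Pi\bullet\mathcal MX^\Pi$, and the others give (3.4). □

The quadratic form in parentheses in (3.4) is positive definite exactly when $m_{ij}$ is smaller than the harmonic mean of $\lambda_i$ and $\lambda_j$. This is the origin of the threshold $\sigma=1$.

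We also need an expansion about the block-diagonal pair $(X^{\rm d},S^{\rm d})$. Take a block-diagonal frame of this pair, without sorting the eigenvalues across the blocks. For $i$ in the first block and $j$ in the second, let $(z_{ij},z'_{ij})$ be the entries of $\zeta$ in this frame.

**LEMMA 3.3.** *Suppose that $\sigma$ is real, or that $\sigma=\infty$ and the eigenvalues of $XS$ are separated by a fixed positive amount. For small $\|\zeta\|$ we have $u^{\rm d},v^{\rm d}=O(e^2)$ and*

$$m_{ij}u_{ij}+v_{ij}=\tfrac12a_{ji}(\lambda_iz_{ij}+z'_{ij})-\tfrac12a_{ij}(\lambda_jz_{ij}+z'_{ij})+O(e^3),\tag{3.6}$$

*where the frame and the coefficients are those of $(X^{\rm d},S^{\rm d})$.*

*Proof.* Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\zeta$. By scale invariance, the parts of $\mathcal H$ and $\mathcal M$ that preserve the splitting $Y=Y^{\rm d}+Y^{\rm o}$ are even in $\zeta$. The parts that exchange the two summands are odd. By analyticity, the even parts differ by $O(e^2)$ from their values $\mathcal H_0,\mathcal M_0$ at $\zeta=0$, and the odd parts are $O(e)$.

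The matrix $[XS,\Pi]$ is off-diagonal and $O(e)$. So (3.2) gives $\mathcal M_0u^{\rm d}+v^{\rm d}=O(e^2)$, and the first claim follows from (2.3) and Lemma 3.1(b). The off-diagonal part of (3.2) now reads

$$\mathcal M_0u^{\rm o}+v^{\rm o}=\tfrac12\mathcal H_0([XS,\Pi])+O(e^3).$$

This is (3.6), since $(XS)_{ij}=\lambda_jz_{ij}+z'_{ij}$ and $(XS)_{ji}=\lambda_iz_{ij}+z'_{ij}$. □

## 4. Limiting behavior of the trajectories

**THEOREM 4.1.** *Assume A1, and let $\sigma\in\mathbb R\setminus[0,1]$. The trajectory from any $X^0,S^0\succ0$ converges to a strictly complementary solution. There is $\nu>0$, depending on the trajectory, such that*

$$XS=O(\tau^{\frac12+\nu}).$$

*In particular, A4 holds along the trajectory.*

*Proof.* By duality we may assume $\sigma>1$. We work with the rescaled trajectory, whose eigenvalues $\lambda_i$ are constant.

The form in (3.4) is positive definite if $\lambda_i\ne\lambda_j$ and positive semidefinite otherwise. Since $[XS,\Pi]_{ij}=(\lambda_i-\lambda_j)R_{ij}$, we get $\|[XS,\Pi]\|^2=O(\Delta)$. By (3.2) and Lemmas 3.1 and 3.2,

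$$\dot\Psi=\operatorname{Tr}(\Pi K)\ge c_1e^2-c_2\tau .\tag{4.1}$$

Thus $\Psi-c_2\tau$ is nondecreasing and bounded. So $\Psi$ has a limit $\Psi_\infty$, and $F(t)=\int_t^\infty e(s)^2\,ds$ is finite. Since $|\dot e|=O(e)$ almost everywhere, we have $e(t)^2=O(F(t))$. Hence $e\to0$.

To obtain a rate, partition $R$ according to the distinct eigenvalues of $\Lambda$. Its off-diagonal blocks are $O(e)$. From $R^2=R$, each diagonal block $R'$ satisfies $R'^2-R'=O(e^2)$. The eigenvalues of $R'$ therefore lie within $O(e^2)$ of $\{0,1\}$.

It follows that $\Psi=\operatorname{Tr}(R\Lambda)$ lies within $O(e^2)$ of the finite set of subset sums of $\lambda_1,\dots,\lambda_n$. Since $\Psi$ converges, $\Psi_\infty-\Psi=O(e^2)$ for large $t$. Integrating (4.1) now gives

$$c_1F\le\Psi_\infty-\Psi+c_2\tau\le c_3e^2=-c_3\dot F .$$

So $F$ decays exponentially, and $e=O(\tau^\nu)$ for some $\nu>0$. Lemma 3.1(c) gives the bound on the original product.

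Finally, $(u,v)=O(e)$ is integrable, so the rescaled pair converges to a positive definite pair. By (3.1), the original pair converges to a strictly complementary solution. □

The range of exponents cannot be enlarged. For the endpoints $\sigma=0,1$, compare the example in [24].

**THEOREM 4.2.** *Let $\sigma\in[0,1]$ and $\eta>0$. There is a problem with $n=4$ satisfying A1 and A2, and a strictly feasible trajectory of it, such that*

$$\|X^{\frac12}SX^{\frac12}-\tau I\|\le\eta\tau\quad\text{for all }t,\qquad \liminf_{t\to\infty}\frac{\|XS\|}{\sqrt{X\bullet S}}>0 .$$

*Proof.* For $c>0$, consider the following problem with $2\times2$ blocks:

$$\min\{\operatorname{Tr}X_{22}:\ X_{11}=I,\ X_{12}\bullet\operatorname{diag}(c,-1)=0,\ X\succeq0\}.$$

The dual constraints are $S_{22}=I$ and $S_{12}\in\mathbb R\operatorname{diag}(c,-1)$. The pair $(\Pi,I-\Pi)$ is a strictly complementary solution. At this pair, the homogeneous linearization of $XS+SX=0$ is $U_{22}=0$, $V_{11}=0$, $U_{12}+V_{12}=0$. Its only solution in $\mathcal L\times\mathcal L^\perp$ is zero, so A2 holds.

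The rescaling (3.1) preserves the constraints, so the rescaled flow is autonomous. Conjugation by $\operatorname{diag}(1,-1,1,-1)$ also preserves the problem. The flow therefore leaves invariant the direct sums, over $l=1,2$, of the pairs

$$\begin{pmatrix}1&z_l\\z_l&x_l\end{pmatrix},\quad\begin{pmatrix}s_l&z_l'\\z_l'&1\end{pmatrix},\qquad (z_1,z_2)=(z,cz),\quad (z_1',z_2')=(cz',-z').$$

By Lemmas 2.1 and 3.1(c), it suffices to find an orbit with spectrum close to $1$ on which $(z,z')$ stays away from zero.

If $\sigma=1$ and $z'=0$, then $Q=S$ commutes with $\Pi$, and $Q[XS,\Pi]$ is skew-symmetric. So $\mathcal H([XS,\Pi])=0$. Since $u\bullet v=0$ for this problem, (3.2) gives $u=v=0$. Taking $x_l=s_l=1$ and a small $z\ne0$ yields the required orbit, a stationary one. For $\sigma=0$, the same argument applies with $Q=X^{-1}$, $z=0$ and $z'\neq0$.

Now let $0<\sigma<1$, and fix $s>1$ close to $1$. The point

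$$z=z'=0,\qquad x_1=x_2=1,\qquad s_1=s,\qquad s_2=1/s$$

is an equilibrium. The eigenvalues of each $2\times2$ product are simple there, and they are constant along the flow. By the implicit function theorem, their level set near this point is an invariant analytic surface with coordinates $(z,z')$. We obtain a planar system depending analytically on $c$.

Letting $h\to0$ in (3.6), we find that its linearization is

$$(s_l+s_l^\sigma)\dot z_l+(1+s_l^\sigma)\dot z_l'=\tfrac12\big((s_l-s_l^\sigma)z_l+(1-s_l^\sigma)z_l'\big),\qquad l=1,2 .$$

Put $p=(s-s^\sigma)/(s+s^\sigma)$ and $q=(s^\sigma-1)/(s^\sigma+1)$. Both are positive. In the variables $(s+s^\sigma)z$ and $(1+s^\sigma)z'$, the linearization has the matrix

$$\frac1{2(s+c^2)}\begin{pmatrix}(s-c^2)p&-2scq\\2cp&(s-c^2)q\end{pmatrix}.$$

Its determinant is $pq/4>0$, and its trace has a simple zero at $c=\sqrt s$.

Hopf's theorem [12] states that if the eigenvalues at an equilibrium of an analytic one-parameter planar family cross the imaginary axis transversally, away from zero, then nonconstant periodic orbits occur arbitrarily near the equilibrium, for parameters arbitrarily near the critical value. Such an orbit is compact and does not contain the equilibrium $(z,z')=0$. □

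## 5. A predictor-corrector algorithm and its iteration complexity

From now on $\sigma=\infty$. Assumption A1 is not needed in this section. Fix

$$W=\operatorname{diag}(w_i),\qquad w_1>\dots>w_n,\qquad \|W-I\|\le0.01,\qquad g=\min_i(w_i-w_{i+1}).$$

At a point with parameter $\tau$ we use frames of $(X,S/\tau)$, dividing $V$ and $K$ by $\tau$ as well. Thus $\Lambda$ is the sorted spectrum of $XS/\tau$. We write $\|\cdot\|_G$ for the norm of a matrix represented in such a frame, and measure proximity by

$$d(X,S,\tau)=\|\Lambda-W\|.$$

We call the start *well centered* if

$$\|(X^0)^{\frac12}S^0(X^0)^{\frac12}-I\|\le0.01$$

after $C$ and $S^0$ have been multiplied by a suitable positive number. We assume that this normalization has been made. Any two positive multiples of $I$ form a well-centered start.

The algorithm tries a long step and falls back on a safe one, a device used by Wright [26].

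**ALGORITHM 5.1.** *Choose a well-centered $(X^0,S^0)$ and set $\tau_0=1$. For $k=0,1,\dots$, with $(X,S,\tau)=(X^k,S^k,\tau_k)$, perform the following steps.*

1. *Solve (2.1), and put $\gamma=(k+1)^3(\|K\|_G^2+\tau)$.*
2. *Take the long step $\theta_k=1-\gamma$ if $\gamma\le\frac12$, $d(X,S,\tau)\le g/4$, and the pair $(X',S')=(X,S)+(1-\gamma)(U,V)$ is positive definite with $d(X',S',\gamma\tau)\le0.05$. Otherwise take the short step $\theta_k=0.01/(\|U\|_G+\|V\|_G)$.*
3. *Put $(\bar X,\bar S)=(X,S)+\theta_k(U,V)$, $\gamma_k=1-\theta_k$ and $\tau_{k+1}=\gamma_k\tau_k$.*
4. *Choose a frame of $(\bar X,\bar S/\tau_{k+1})$. Find $(\bar U,\bar V)\in\mathcal L\times\mathcal L^\perp$ satisfying $M\circ\bar U+\bar V=W-\Lambda$ in that frame. Put $(X^{k+1},S^{k+1})=(\bar X+\bar U,\bar S+\bar V)$.*

Let $d_k=d(X^k,S^k,\tau_k)$ and $\bar d_k=d(\bar X,\bar S,\tau_{k+1})$. Whenever $d\le0.05$, all $\lambda_i$ and $m_{ij}$ lie in $[0.9,1.1]$.

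**LEMMA 5.2.** *Let $T$ be diagonal with nonincreasing entries. Let $U,V$ be symmetric, with $M\circ U+V=T-\Lambda$ and $\|U\|\le r<1$. Then the sorted spectrum $\Lambda^+$ of $(I+U)(\Lambda+V)$ satisfies*

$$\|\Lambda^+-T\|\le\sqrt{\frac{2(1+r)}{1-r}}\ \|\operatorname{up}(UV)\| .$$

*Proof.* Since $m_{ij}=\lambda_j$ for $i\le j$, we have $(I+U)(\Lambda+V)=N+\operatorname{up}(UV)$, where $N$ is lower triangular with diagonal $T$. Write $I+U=LL^T$ with $L$ lower triangular. Then

$$L^T(\Lambda+V)L-T=(L^{-1}NL-T)+L^{-1}\operatorname{up}(UV)L .$$

The left side is symmetric, and the first term on the right is strictly lower triangular. So the left side has norm at most $\sqrt2\,\|L^{-1}\operatorname{up}(UV)L\|$. The spectral condition number of $L$ is at most $\sqrt{(1+r)/(1-r)}$. The Hoffman-Wielandt inequality completes the proof. □

**LEMMA 5.3.** *The iterates are positive definite, $(X^k,S^k)\in\mathcal A_{\tau_k}$, and*

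$$d_k\le0.02,\qquad \bar d_k\le0.05,\qquad d_{k+1}\le\bar d_k^{\,2}.$$

*A short step satisfies*

$$\theta_k\le\frac1{90\sqrt n},\qquad \bar d_k\le d_k+1.43\,\frac{\theta_k^2}{\gamma_k}\|\operatorname{up}(UV)\|,\tag{5.1}$$

*where $UV$ is represented in the frame.*

*Proof.* We use induction, starting from $d_0\le0.02$, and work in frames. Membership in $\mathcal A_{\tau_k}$ follows from linearity.

The equations $U_{ii}+V_{ii}/\lambda_i=-1$ give $\|U\|+\|V\|\ge0.9\sqrt n$. This proves the first part of (5.1). The second part is Lemma 5.2 applied to $\theta_k(U,V)$, with $T=\gamma_k\Lambda$ and $r=0.01$. Since $\theta_k^2\|UV\|\le10^{-4}$, a short step has $\bar d_k\le0.05$. A long step has this property by definition.

For the corrector, $\bar U\bullet\bar V=0$ gives

$$0.9\|\bar U\|^2+\frac{\|\bar V\|^2}{1.1}\le\sum_i\frac{(w_i-\lambda_i)^2}{\lambda_i}\le\frac{\bar d_k^{\,2}}{0.9}.$$

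Therefore

$$\|\bar U\|\le\bar d_k/0.9,\qquad \|\bar U\bar V\|\le0.62\,\bar d_k^{\,2}.\tag{5.2}$$

Lemma 5.2, with $T=W$ and $r=0.056$, yields $d_{k+1}\le\bar d_k^{\,2}$.

After a short step or a corrector, the primal matrix is positive definite because $r<1$. The product has positive eigenvalues, so the dual matrix is positive definite too. □

**THEOREM 5.4.** *Let $\rho\ge1$ be such that $X^*\preceq\rho X^0$ and $S^*\preceq\rho S^0$ for some solution. Then $1/\theta_k=O(\rho^2n)$. If the start is feasible, then $1/\theta_k=O(\sqrt n)$. The constants are absolute.*

*Hence Algorithm 5.1 reaches $\tau_k\le\epsilon$ in $O(\rho^2n\ln(1/\epsilon))$ iterations, and in $O(\sqrt n\ln(1/\epsilon))$ iterations from a feasible start. At that point $X^k\bullet S^k\le1.1n\epsilon$, and the residuals have been reduced by a factor of at least $1/\epsilon$.*

*Proof.* Long steps have $\theta_k\ge\frac12$, so it suffices to bound $\|U\|_G+\|V\|_G$. For a feasible start, $(U,V)\in\mathcal L\times\mathcal L^\perp$. Then (2.3), applied in the frame, gives the bound $O(\sqrt n)$.

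In general, $(U,V)+\tau(X^0-X^*,S^0-S^*)\in\mathcal L\times\mathcal L^\perp$. If $-Y\preceq Z\preceq Y$, then $\|Z\|\le\operatorname{Tr}Y$. So, in the frame, the distance term in (2.3) is at most

$$\rho\tau X^{-1}\bullet X^0+\rho X\bullet S^0\le\frac\rho{0.9}\,(X^0\bullet S+X\bullet S^0).$$

By (2.4) this is $O(\rho^2n)$. □

Such a $\rho$ always exists. Thus $\theta_*=\inf_k\theta_k>0$, and $\tau_k$ decreases at least geometrically.

## 6. Local convergence

We assume A1 again and return to the rescaled variables of Section 3. Representations in a frame agree with those of Section 5. Implied constants may now also depend on $W$.

For $\sigma=\infty$, formula (3.4) becomes

$$\Delta=u\bullet\mathcal Mu+\sum_{i<j}\Big((\lambda_i-\lambda_j)R_{ij}^2+\frac{\lambda_j}2(R_{ij}-R_{ji})^2\Big).\tag{6.1}$$

It follows that $\|[XS,\Pi]\|^2=O(\Delta)$, whether or not the eigenvalues are separated. By Lemma 3.1(c),

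$$e^2=O(\Delta+\tau).\tag{6.2}$$

The next lemma shows that $\Delta$ also controls the second-order terms, with explicit constants. This will preserve the monotonicity of Section 4 under short steps.

**LEMMA 6.1.** *Suppose that all $\lambda_i$ lie in $[0.9,1.1]$ and that $h$ is small. Then, in a frame,*

$$\|R\|\le1.11\sqrt n,\qquad \|\operatorname{up}(UV)\|\le15\Delta+O(h),\qquad |\operatorname{Tr}(RUV)|\le14\sqrt n\,\Delta+O(h).$$

*Proof.* By (3.5) and Lemma 3.1(b),

$$0.9\|R\|^2\le X\bullet S-2X_{12}\bullet S_{12}\le1.1n+O(h),$$

which gives the first bound.

In the frame put $Y=I+U$, $B=-V=M\circ Y$ and $E=Y-R=u-\frac12(R-R^T)$. By (6.1),

$$\Delta\ge0.9\|E\|^2+\sum_{i<j}(\lambda_i-\lambda_j)R_{ij}^2 .$$

The triangle and Cauchy-Schwarz inequalities give

$$\Sigma:=\sum_{i<j}(\lambda_i-\lambda_j)Y_{ij}^2\le\Big(1+\frac{0.2}{0.9}\Big)\Delta\le1.23\Delta .$$

The matrix $K=Y\Lambda-B$ is strictly lower triangular, and $\|K\|^2\le0.2\Sigma$. Hence $E'=B-\Lambda R=\Lambda E-K^T$ satisfies $\|E'\|\le1.66\sqrt\Delta$.

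Let $u'=\operatorname{diag}(-u_{11},u_{22})$ and $v'=\operatorname{diag}(-v_{11},v_{22})$. This pair is within $O(h)$ of $\mathcal E$. In the frame,

$$\begin{aligned}u'&=Y-RY-YR^T+RR^T=Y-Y^2+EE^T,\\-v'&=B-R^TB-BR+R^T\Lambda R=B-B\Lambda^{-1}B+E'^T\Lambda^{-1}E' .\end{aligned}$$

On the other hand, $UV=(I-Y)B$ can be written in two ways:

$$UV=(Y-Y^2)\Lambda-K+YK=B-B\Lambda^{-1}B-K\Lambda^{-1}B .$$

Put $p_i=\sum_{l>i}(\lambda_i-\lambda_l)Y_{il}^2$ and $q_i=\sum_{l<i}(\lambda_l-\lambda_i)Y_{il}^2$. Both families sum to $\Sigma$. For $i\le j$, the ordering of the eigenvalues gives

$$\begin{aligned}|(YK)_{ij}|&=\Big|\sum_{l>j}(\lambda_j-\lambda_l)Y_{il}Y_{lj}\Big|\le\sqrt{p_ip_j},\\|(K\Lambda^{-1}B)_{ij}|&=\Big|\sum_{l<i}(\lambda_l-\lambda_i)\frac{\lambda_j}{\lambda_l}Y_{il}Y_{lj}\Big|\le\sqrt{q_iq_j}.\end{aligned}$$

So the upper triangular parts of these two matrices have norm at most $\Sigma$. Combining the estimates,

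$$\|\operatorname{up}(UV-u'\Lambda)\|\le2.5\Delta,\qquad \|\operatorname{up}(UV+v')\|\le4.3\Delta .$$

Since $\operatorname{up}(u'\Lambda)=\operatorname{up}(M\circ u')$, the symmetric matrix $M\circ u'+v'$ has norm at most $6.8\sqrt2\,\Delta$. Projecting onto $\mathcal E$ and using the inequality before (2.3), we obtain $\|u'\|\le11\Delta+O(h)$. The second bound follows.

Finally, Lemma 3.1(b) gives

$$\operatorname{Tr}(\Pi UV)=u_{11}\bullet(v_{11}-S_{11})+U_{12}\bullet V_{12}=u'\bullet S^\Pi+O(h).$$

In the frame, $S^\Pi=\frac12(\Lambda R+R^T\Lambda)$ has norm at most $1.1\|R\|$. This proves the third bound. □

The property that permits long steps is that, to first order, the full predictor step acts on $\zeta$ as a projection.

**LEMMA 6.2.** *Suppose that $d\le g/4$. Then $e=O(\|K\|+h)$. If in addition $e$ is small, the following statements hold.*

*(a) We have $\hat\zeta=\mathcal T\zeta+O(e^3)$, where the linear map $\mathcal T$ is bounded, depends analytically on $(X^{\rm d},S^{\rm d})$, and satisfies $\mathcal T^2=\mathcal T$.*

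*(b) The corrector computed at $(X,S)$ is $O(d)$, and its off-diagonal blocks are $O(de)$.*

*Proof.* The eigenvalues are separated by at least $g/2$, so $R_{ij}=O(e)$ for $i\ne j$. Since $K$ has zero diagonal in the frame, $\operatorname{Tr}(\Pi K)=O(e\|K\|)$. Lemma 3.2 and (6.2) give $e^2=O(e\|K\|+he)$, which is the first claim.

(a) We have $\hat\zeta=(u_{12},v_{12})+\frac12\zeta$. Adding $\frac12(m_{ij}z_{ij}+z'_{ij})$ to (3.6) gives

$$m_{ij}\hat z_{ij}+\hat z'_{ij}=a_{ji}(\lambda_iz_{ij}+z'_{ij})+O(e^3).\tag{6.3}$$

Here $a_{ji}\in\{0,1\}$, and $m_{ij}=\lambda_i$ when $a_{ji}=1$. Define $\ell(\zeta)=(m_{ij}z_{ij}+z'_{ij})$, and let $\chi$ be the coordinate projection that keeps the entries with $a_{ji}=1$. Then (6.3) says

$$\ell(\hat\zeta)=\chi\ell(\zeta)+O(e^3).$$

By (2.3) and a dimension count, the restriction $\ell_0$ of $\ell$ to $\mathcal E_{12}$ is bijective, with bounded inverse. By Lemmas 3.1(b) and 3.3, $\operatorname{dist}(\hat\zeta,\mathcal E_{12})=O(e^3)$. So the expansion holds with $\mathcal T=\ell_0^{-1}\chi\ell$. This map is idempotent because $\chi$ is, and analytic because the eigenvalues are simple.

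(b) By (2.3), the corrector is $O(d)$. By (3.3) and its dual, its off-diagonal blocks are within $O(hd)$ of $\mathcal E_{12}$. It satisfies

$$\mathcal M\bar U+\bar V=\sum_i(w_i-\lambda_i)G_i^TG_i,$$

where $G_i$ is row $i$ of the frame. Each $G_i^TG_i$ is analytic in $(X,S)$ and block diagonal at $\zeta=0$. Thus $\mathcal M_0\bar U^{\rm o}+\bar V^{\rm o}=O(de)$, and (2.3) applies. □

**THEOREM 6.3.** *Under A1, the iterates of Algorithm 5.1 converge to a strictly complementary solution, and all but finitely many steps are long. In the original variables,*

$$X^kS^k=O(\tau_k),\qquad \tau_{k+1}=O(k^3\tau_k^2).$$

*In particular, A4 holds, $\ln\tau_{k+1}/\ln\tau_k\to2$, and $\tau_k=O(q^{2^k})$ for some $q\in(0,1)$.*

*Proof.* Throughout, $k$ is large. We omit it where possible.

After a predictor step with $\theta=1-\gamma$, the pair rescaled with the new parameter $\gamma\tau$ is

$$\begin{gathered}\bar X_{11}=X_{11}+\theta u_{11},\qquad \bar X_{22}=X_{22}+\tfrac\theta\gamma u_{22},\\ \bar S_{11}=S_{11}+\tfrac\theta\gamma v_{11},\qquad \bar S_{22}=S_{22}+\theta v_{22},\qquad \bar\zeta=\sqrt\gamma\,\zeta+\tfrac\theta{\sqrt\gamma}\,\hat\zeta .\end{gathered}\tag{6.4}$$

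*Step 1: long steps.* Suppose that $d_k\le g/4$ and that the trial value $\gamma$ is at most $\frac12$. By Lemma 6.2, $e^2/\gamma=O(k^{-3})$. By Lemma 3.3 and (6.4), the diagonal blocks change by $O(k^{-3})$, and $\|\zeta\|^2+\|\bar\zeta\|^2=O(k^{-3})$.

The function $\Psi$ and the simple eigenvalues are analytic and even in $\zeta$. So the trial pair is positive definite, and

$$\bar d_k\le d_k+O(k^{-3}),\qquad \bar\Psi-\Psi=O(k^{-3}).\tag{6.5}$$

Thus the long step is accepted whenever its first two tests are passed.

*Step 2: summability.* Consider the bounded quantity $\Phi=\Psi-1.5\sqrt n\,d$. A predictor step gives

$$\bar\Psi-\Psi=\frac\theta\gamma\operatorname{Tr}(\Pi K)+\frac{\theta^2}\gamma\operatorname{Tr}(\Pi UV).$$

For a short step, (5.1) and Lemma 6.1 give

$$\bar d_k\le d_k+22\,\frac{\theta^2}\gamma\Delta+O(h).\tag{6.6}$$

By Lemmas 3.2 and 6.1, a short step therefore increases $\Phi$ by at least

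$$\frac\theta\gamma\,(1-47\sqrt n\,\theta)\Delta-O(h)\ge0.4\,\theta_*\Delta-O(h).$$

By (6.5), a long step decreases $\Phi$ by at most $O(k^{-3})$.

By (5.2), a corrector changes $\Psi$ by at most

$$\|R\|\,\|\bar U\Lambda+\bar V+\bar U\bar V\|\le1.11\sqrt n\,\Big(1+\frac{0.2}{0.9}+0.031\Big)\bar d_k\le1.4\sqrt n\,\bar d_k .$$

It reduces $d$ by at least $0.95\,\bar d_k$, so it does not decrease $\Phi$.

Since $\sum h_k<\infty$, the sum of $\Delta_k$ over the short steps is finite. Together with (6.2), Step 1, (6.6) and $d_{k+1}\le\bar d_k/20$, this shows that

$$\varepsilon_k:=e_k^2/\gamma_k+\bar d_k\qquad\text{satisfies}\qquad\sum_k\varepsilon_k<\infty .$$

Consequently Lemma 6.2 applies at all late iterates and predicted points. The diagonal blocks of the rescaled pair change by $O(\varepsilon_k)$ in iteration $k$. They converge to a positive definite pair with spectrum $W$. By (3.1), the original iterates converge to a strictly complementary solution. Moreover,

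$$\mathcal T_{k+1}-\mathcal T_k=O(\varepsilon_k).\tag{6.7}$$

*Step 3: the off-diagonal blocks.* We argue in the manner of Levinson's asymptotic integration [9]. Let $Z_k=h_k\zeta_k$ be the pair of original off-diagonal blocks, and put $N_k=\|Z_k\|+\tau_k=h_ke_k$. By (6.4) and Lemma 6.2,

$$Z_{k+1}=(\gamma_kI+\theta_k\mathcal T_k)Z_k+O\big(\varepsilon_k(\gamma_kN_k+N_{k+1})\big).\tag{6.8}$$

Indeed, the predictor error is $O(h_ke_k^3)=O(\varepsilon_k\gamma_kN_k)$. The corrector changes $Z$ by $O(\bar d_k\bar N)$, where $\bar N$ is the value of $N$ at the predicted point. As $\bar d_k\to0$, we have $\bar N\le2N_{k+1}$.

Idempotence gives $(I-\theta_k\mathcal T_k)(\gamma_kI+\theta_k\mathcal T_k)=\gamma_kI$. Applying $I-\theta_k\mathcal T_k$ to (6.8), we find $\gamma_kN_k=O(N_{k+1})$. So the error in (6.8) is $O(\varepsilon_kN_{k+1})$.

Next apply $\mathcal T_k$ to (6.8). Using idempotence and (6.7), we get

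$$\mathcal T_{k+1}Z_{k+1}=\mathcal T_kZ_k+O(\varepsilon_kN_{k+1}).$$

Put $\beta_k=\sum_{j\ge k}\varepsilon_j$. Since $Z_j\to0$, summation gives $\mathcal T_kZ_k=O(\beta_k\sup_{j>k}N_j)$. Substituting in (6.8),

$$N_{k+1}\le\gamma_kN_k+c_4\beta_k\sup_{j>k}N_j .$$

For $l>k$, this inequality gives $N_{l+1}\le(1-\theta_*+c_4\beta_k)\sup_{j>k}N_j$. The factor is less than $1$, so the supremum equals $N_{k+1}$. Therefore

$$\frac{N_{k+1}}{\tau_{k+1}}\le\frac1{1-c_4\beta_k}\,\frac{N_k}{\tau_k}.\tag{6.9}$$

*Step 4: the rate.* Since $\beta_k\to0$, (6.9) gives $N_k/\tau_k\le\exp(o(k))$. Hence $e_k^2=\tau_k(N_k/\tau_k)^2$ decays geometrically. As $K=O(e)$, the trial value $\gamma=O(k^3e_k^2)$ tends to zero. By Step 1, all late steps are long.

Step 1 and $d_{k+1}\le\bar d_k/20$ now give $\varepsilon_k=O(k^{-3})$. Thus $\sum\beta_k<\infty$, and (6.9) improves to $N_k=O(\tau_k)$. By Lemma 3.1(c), $X^kS^k=O(\tau_k)$. Also $e_k^2=O(\tau_k)$, so

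$$\tau_k^2\le\tau_{k+1}\le c_5(k+1)^3\tau_k^2 .$$

Since $\ln k=o(|\ln\tau_k|)$, the ratio of logarithms tends to $2$. Finally, $r_k=8c_5(k+1)^3\tau_k$ tends to zero and satisfies $r_{k+1}\le r_k^2$, which gives the last assertion. □

## 7. Further remarks

Algorithm 5.1 does not obtain its rate by enforcing A3. Under A1 the spectrum of $X^kS^k/\tau_k$ tends to $W$, so A3 fails, while $X^kS^k$ has the smallest possible order.

Equation (6.3) explains why we passed to $\sigma=\infty$. It also holds for real $\sigma$, but then every $a_{ji}$ is positive and the linear map $\zeta\mapsto\hat\zeta$ is injective on $\mathcal E_{12}$. To first order, a very long step then multiplies $\|\zeta\|$ by a factor of order $\gamma^{-1/2}$ in (6.4). Theorem 4.1 concerns trajectories only, and we do not claim that the algorithm of [5] satisfies A4 for any finite $\sigma$.

Our bound has the factor $k^3=O((\ln\ln(1/\tau_k))^3)$. It gives Q-order two and R-quadratic convergence, but we have not proved $\tau_{k+1}=O(\tau_k^2)$. The constants were chosen to simplify the proofs, and the long steps may begin late when $g$ is small. We have made no numerical comparison with the usual directions, such as those surveyed in [18].
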